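# StreamQVI: Off-Policy Q-Value Iteration for Discounted Markov Decision Processes with the Optimal Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions a learner with $b$ bits of memory must observe to solve a discounted Markov decision process when it does not choose its data. Consider $S$ states, $A$ actions, horizon $H=1/(1-\gamma)$, and data that cover an optimal policy with concentrability $C$. For small $\varepsilon$ and every $b$ exceeding $S$ by a polylogarithmic factor, finding an $\varepsilon$-optimal policy takes
$$\tilde\Theta\Big(\frac{SCH^3}{\varepsilon^2}\Big(1+\frac{M}{b}\Big)\Big)$$
samples. Here $M=S\min\{A,C\}$ for a single trajectory, and $M=S\min\{A,CH\}$ for independent transitions from an arbitrary distribution. If each transition may be read $p$ times, $b$ is replaced by $pb$. Thus a Q-table is necessary for sample-optimal learning from exploratory data, while memory of the size of a policy suffices for near-expert trajectories. The upper bounds are attained by a new algorithm, StreamQVI, and the lower bounds hold for all learners.

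## 1 Introduction

A Markov decision process can be far larger than the policy that solves it. A policy names one action per state, whereas Q-learning and its refinements keep a number for every state-action pair. Zeng, Feng and Yin (2020) showed that this table can be avoided: their algorithm AsyncQVI stores $O(S)$ numbers. They credit the saving to the generative model, which lets the learner sample one pair many times in a row. In off-policy reinforcement learning, the pairs arrive in an order chosen by someone else. We ask how much memory is needed then, and how many extra samples a smaller memory costs.

A discounted Markov decision process (DMDP) has $S\ge4$ states, $A\ge2$ actions and a discount factor $\gamma\in[1/2,1)$. Taking action $a$ in state $s$ produces a random next state $s'$ and a reward $r\in[0,1]$. A policy $\pi$ maps states to actions. Its expected discounted return is the vector $v^\pi$, and the optimal vector is $v^*$. Given an initial distribution $\rho$, we call $\pi$ *$\varepsilon$-optimal* if $\rho^\top(v^*-v^\pi)\le\varepsilon$.

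The learner reads a stream of transitions $(s,a,r,s')$. The quality of the stream is measured by the usual single-policy concentrability coefficient $C$ (Assumption 3.2). With unlimited memory, the sample complexity is known to be
$$n_0:=\frac{SCH^3}{\varepsilon^2}$$
up to logarithms. We prove that with $b$ bits it is $\tilde\Theta(n_0(1+M/b))$, where
$$M=\begin{cases}S\min\{A,CH\}&\text{for independent transitions,}\\ S\min\{A,C\}&\text{for a single trajectory.}\end{cases}\tag{1}$$
Theorems 4.5 and 5.1 give the precise statements. They have three consequences.

1. **Exploratory data require a Q-table.** When $C\ge A$, the optimal rate needs $\tilde\Omega(SA)$ bits. Learning in the memory of AsyncQVI multiplies the sample complexity by $\tilde\Theta(A)$.
2. **Good coverage replaces memory.** On a trajectory, $\tilde O(SC)$ bits attain the optimal rate, even when $A$ is much larger than $C$.
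3. **The two standard data models differ.** They have the same leading sample complexity under unlimited memory. But with $C$ a constant at least $8$, $A\ge H$ and $b=\tilde\Theta(S)$, a trajectory needs $\tilde\Theta(SH^3/\varepsilon^2)$ samples, while independent transitions need $\tilde\Theta(SH^4/\varepsilon^2)$.

Our upper bounds hold for all $\varepsilon\le1$, but they contain an additional term of order $1/\varepsilon$. We claim tightness only where that term is dominated, as specified in Section 5.

**Notation.** We write $x=(s,a)$ for a pair. For a function $f$ of a transition, $\mathbb E_xf$ is its mean over one transition from $x$, and $\mathbb E_\mu f=\sum_x\mu(x)\mathbb E_xf$. Inequalities between vectors are componentwise. We fix
$$\ell=\big\lceil c_0\ln\big(SACHt_{\rm mix}/(\varepsilon\delta)\big)\big\rceil,$$
where $\delta$ is the failure probability and $c_0$ is a large absolute constant. The tilde notation hides powers of $\ell$.

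## 2 Related Works

With a generative model, variance reduction attains the minimax rate using $\tilde O(SA)$ memory (Sidford et al., 2018; Jin et al., 2024). Chen, Lu and Zhang (2026) extended this to every accuracy.

For off-policy data, asynchronous Q-learning goes back to Tsitsiklis (1994). Rashidinejad et al. (2021) analyzed pessimism under single-policy coverage, and Li et al. (2024) settled the rate $n_0$ with a model-based method. Yan et al. (2023) reached the same leading term on a trajectory using Q-tables. These last two results are the closest to ours. To our knowledge, no earlier work attains $n_0$ with less than a Q-table, or bounds the memory it requires from below.

**Table 1: Leading Terms for DMDPs, Up to Logarithms.**

| Reference | Data | Samples | Memory |
|---|---|---|---|
| Zeng et al. (2020) | generative model | $SAH^5/\varepsilon^2$ | $S$ |
| Chen et al. (2026) | generative model | $SAH^3/\varepsilon^2$ | $SA$ |
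| Li et al. (2024) | independent | $n_0$ | empirical model |
| Yan et al. (2023) | trajectory | $n_0$ | $SA$ |
| This paper (tight) | independent | $n_0(1+S\min\{A,CH\}/b)$ | $b$ |
| This paper (tight) | trajectory | $n_0(1+S\min\{A,C\}/b)$ | $b$ |

Several of our tools are borrowed. Monotone lower estimates and reference vectors come from Sidford et al. (2018), and the total variance bound from Azar et al. (2013). Sampling constraints by multiplicative weights is due to Clarkson (1995). We follow Assadi (2024) in recomputing the weights from stored solutions and in taking a union bound over solutions. Nested time scales also appear in low-memory prediction with experts (Peng and Zhang, 2023). Our algorithm nests the reweighting across levels of statistical accuracy, which is what preserves the exponent of $H$.

The communication argument in our lower bound adapts the hide-and-seek method of Shamir (2014) and its interactive versions (Braverman et al., 2016; Dagan and Shamir, 2018). We give a full proof of the form we need.

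## 3 Preliminaries

### 3.1 Data Streams and Learners

**Assumption 3.1 (Data).** The stream is of one of two types.

- **(I)** The pairs are independent draws from an unknown distribution $\mu$, each followed by a fresh transition. In this case we set $t_{\rm mix}=1$.
- **(T)** The stream is one trajectory of an unknown stationary behavior policy. The chain of pairs has stationary distribution $\mu$, and from any start it is within total variation $1/4$ of $\mu$ after $t_{\rm mix}$ steps.

For an optimal policy $\pi^*$ with transition matrix $P_*$, define its occupancy by $d^{*\top}=(1-\gamma)\rho^\top(I-\gamma P_*)^{-1}$.

**Assumption 3.2 (Coverage).** Some optimal policy satisfies $d^*(s)\le C\mu(s,\pi^*(s))$ for all $s$.

A *$(b,p)$-learner* retains $b$ bits between reads, including its position in the stream. After each read, it updates these bits by an arbitrary randomized rule. It then advances by one transition or rewinds to an earlier one. It reads no transition more than $p$ times, and its output is a function of its final memory. Its sample complexity is the length of the stream it needs. The learner knows $S,A,\gamma$ and the bounds $C$ and $t_{\rm mix}$. Unless stated otherwise, $p=1$.

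### 3.2 Values and Variances

Let $f^*=r+\gamma v^*(s')-v^*(s)$, and let $\mathbb E_*$ average over one transition with $s\sim d^*$ and $a=\pi^*(s)$. The first lemma collects standard facts. Both lemmas are proved in Appendix A.

**Lemma 3.3.**

(a) If $v(s)\le\mathbb E_{(s,\pi(s))}[r+\gamma v(s')]$ for all $s$, then $v\le v^\pi$.

(b) $\mathbb E_*(f^*)^2\le2H$, and $\mathbb E_*y(s')\le2d^{*\top}y$ for every $y\ge0$.

(c) If $0\le y\le2H$, then $d^{*\top}(I-\gamma P_*)^{-1}y\le2H\ell\,d^{*\top}y+2H^2e^{-\ell}$.

The second lemma explains the two thresholds in (1). Along a trajectory, temporal differences with small positive means have second moment of order $H$. Under an arbitrary $\mu$, the second moment can be of order $H^2$.

**Lemma 3.4 (Variance Along a Trajectory).** Under (T), let $0\le y\le y^+\le H$ and $f=r+\gamma y(s')-y^+(s)$. Then
$$\mathbb E_\mu f^2\le2H\Big(2+\mathbb E_\mu[y^+(s)-y(s)]+\sum_x\mu(x)(\mathbb E_xf)_+\Big).$$

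## 4 StreamQVI: Q-Value Iteration on a Stream

Let $K=4\ell^2$, and let $T=K^J$ be the smallest power of $K$ that is at least $700H\ell$. Thus $T=\tilde O(H)$.

Call a quantity *polynomial* if it is at most a fixed polynomial in $S,A,C,H,t_{\rm mix},1/\varepsilon$ and $\ell$. An event is *very likely* if it fails with probability at most $e^{-\ell}$ times a polynomial quantity. For large $c_0$, polynomially many such events hold together with probability at least $1-\delta$.

The algorithm touches the data only through a subroutine called a *scan*, which watches $B$ pairs at a time. A *test* $(f,h)$ consists of two functions of a transition with $|f|\le H$ and $0\le h\le2H$. Given parameters $0<\tau\le H$ and $0<\lambda\le1/H$, the *tolerance* of the test at $x$ is
$$\Delta(x)=\frac{\tau}{\mu(x)}+\mathbb E_x[\lambda f^2+h].\tag{2}$$

**Proposition 4.1 (Scan).** Fix at most $K$ tests and $B\ge4\ell$, and suppose $1/\tau$ and $1/\lambda$ are polynomial. There is a procedure with $O(BK\ell)$ bits of working memory for which the following are very likely.

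(a) It reports every pair at most once, and it reports every pair with $\mu(x)\ge\tau/H$. For each test, the report of $x$ contains numbers $\underline f(x)$ and $\hat\Delta(x)$ with
$$\mathbb E_xf-\frac{\Delta(x)}{10K}\le\underline f(x)\le\mathbb E_xf,\qquad|\hat\Delta(x)-\Delta(x)|\le\frac{\Delta(x)}{10K}.$$

(b) The number of transitions it reads is
$$\tilde O\Big(\frac1{\lambda\tau}+\frac1B\min\Big\{\frac{SA}{\lambda\tau},\frac{H^2}{\tau^2}\Big\}\Big)\quad\text{under (I)},$$
$$\tilde O\Big(\frac1{\lambda\tau}+\frac1B\min\Big\{\frac{SA}{\lambda\tau},\frac{\sum_f\mathbb E_\mu f^2}{\tau^2}\Big\}+\frac{t_{\rm mix}H}{\tau}\Big(1+\frac{SA}B\Big)\Big)\quad\text{under (T)}.$$

(c) A scan with one test that is *restricted* to a stored list of pairs satisfies (a) for those pairs. It uses $O(\ell)$ bits per listed pair and reads $\tilde O(1/(\lambda\tau)+t_{\rm mix}H/\tau)$ transitions.

Reports are consumed as they appear and need not be stored. The proof is in Appendix B.

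One accurate scan per Bellman iteration would lose a factor $H$. Variance reduction avoids this loss by storing an accurate reference estimate for every pair. We can afford such estimates for only $\tilde O(S)$ *active* pairs, so the task is to choose them well.

StreamQVI runs in epochs of $T$ iterations, with iterates $v_0\le v_1\le\dots\le v_T$. An epoch has an error bound $u\le H$ and a reference vector $z\le v_0$. Its parameters are
$$\tau=\frac{u}{TSC},\quad\lambda=\frac{u}{TH(1+u)},\quad\lambda'=\frac1{TH},\quad\tau_k=K^{k/2}\tau,\quad\lambda_k=K^{k/2}\lambda.\tag{3}$$
These satisfy $\tau_k\le H$ and $\lambda_k\le1/H$ for $0\le k\le J$.

The iterations $0,\dots,T-1$ are the leaves of a $K$-ary tree. A node at level $k$ is a *block* of $K^{J-k}$ consecutive iterations. Define
$$f^\circ=r+\gamma z(s')-z(s),\qquad f_I=\frac1{|I|}\sum_{t\in I}\big(r+\gamma v_t(s')-v_{t+1}(s)\big).$$
The *residual* $e_I(x)=\mathbb E_xf_I$ measures how much the updates in block $I$ lost by neglecting $x$.

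Suppose $I$ is a child of a level-$k$ block, and let $v_I$ be the last iterate it produces. Put
$$h_I=\lambda_k(f^\circ)^2+\lambda'\big(v_I(s')-z(s')\big)^2.$$
Let $\Delta_I$ be the tolerance of the test $(f_I,h_I)$ with parameters $(\tau_k,\lambda_k)$. The *score* of $x$ on $I$ is
$$\sigma_I(x)=\min\big\{1,\ \big(e_I(x)/\Delta_I(x)-1\big)_+\big\}.$$
A report gives an estimate $\hat\sigma_I(x)$, obtained by substituting $\underline f_I(x)$ and $\hat\Delta_I(x)$. The test is described by three vectors: $\sum_{t\in I}v_t$, $\sum_{t\in I}v_{t+1}$ and $v_I$. These are kept until the parent of $I$ ends.

> **Algorithm 1: StreamQVI**
>
> 1. Set $v\gets0$ and $z\gets0$, and choose $\pi$ arbitrarily.
> 2. For $u=H,H/2,H/4,\dots$, while $u>\varepsilon$: set $v_0\gets v$ and $t\gets0$, run Block$(0)$, then set $z\gets\frac1T\sum_{t<T}v_t$ and $v\gets v_T$.
> 3. Return $\pi$.
>
> **Block$(k)$ for $k<J$.** Repeat lines 4–6 once for each of the $K$ children.
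>
> 4. Scan with parameters $(\tau_k,\lambda_k)$. Use the test $(f^\circ,0)$ and the tests $(f_I,h_I)$ of the children already finished.
> 5. When $x$ is reported, store the record $(x,\underline f^\circ(x))$ independently with probability $q(x)=\min\{1,\frac2A\exp(\sum_I\hat\sigma_I(x))\}$. A pair with a record is *active*.
> 6. Run Block$(k+1)$, then delete the records just created in line 5.
>
> **Block$(J)$.**
>
> 7. Scan with parameters $(\tau_J,\lambda_J)$ and the test $(f_t,0)$, where $f_t=r+\gamma v_t(s')-v_t(s)$. Each reported $x=(s,a)$ proposes the value $v_t(s)+\underline f_t(x)$.
> 8. Run a scan restricted to the active pairs, with parameters $(\tau,\lambda')$ and the test $(g_t,0)$, where $g_t=\gamma(v_t(s')-z(s'))$. Each record $(x,\theta)$ whose pair is reported proposes $z(s)+\theta+\underline g_t(x)$.
> 9. Round the proposals down to multiples of $\tau/2$. Let $v_{t+1}(s)$ be the maximum of $v_t(s)$ and the proposals at $s$. If the value increases, set $\pi(s)$ to the action of the best proposal. Increase $t$ by one.

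The maximum in line 9 is maintained as the reports arrive. The algorithm aborts if it would exceed the memory or sample bound of Theorem 4.5.

### 4.1 Convergence Analysis

The proofs for this subsection are in Appendix C. We work on the event that all scans satisfy Proposition 4.1.

Every proposal from $x$ is then at most $\mathbb E_x[r+\gamma v_t(s')]$. Since the iterates only increase, the hypothesis of Lemma 3.3(a) is preserved. Hence, at all times,
$$0\le z\le v_t\le v^\pi\le v^*.\tag{4}$$

A pair that has been neglected several times is activated with certainty. The next result shows that this rule still keeps the active list short.

**Proposition 4.2 (Few Active Pairs).** Consider a block with children $I_1,\dots,I_K$. Every pair satisfies $\sum_j\sigma_{I_j}(x)\le1+\ln A$. Very likely, each execution of line 5 creates at most $56KS\ell$ records.

Going down one level makes a scan $\sqrt K$ times less accurate. However, a pair is exposed to that larger error in only a fraction $\ell/K$ of the children. The whole epoch therefore inherits the accuracy of the top level. To state this, put $D=v^*-z$ and
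$$\bar\Delta_k(x)=\frac{\tau_k}{\mu(x)}+6\lambda_k\mathbb E_x\big[(f^*)^2+D(s')^2+D(s)^2\big]+\lambda'\mathbb E_xD(s')^2.$$

**Proposition 4.3 (Residual Bound).** Every level-$k$ block $I$ and every pair $x$ satisfy $e_I(x)\le4\bar\Delta_k(x)$.

**Theorem 4.4 (Linear Convergence).** If an epoch starts with $d^{*\top}(v^*-z)\le u$, then its new reference vector $z'$ satisfies
$$d^{*\top}(v^*-z')\le u/2\qquad\text{and}\qquad\rho^\top(v^*-z')\le u/2.$$

### 4.2 $\varepsilon$-optimal Policy

Adding up the costs of the scans gives the main upper bound. The proofs are in Appendix D.

**Theorem 4.5.** Let Assumptions 3.1 and 3.2 hold. Let $\varepsilon\in(0,1]$ and $b\ge c_1S\ell^5$, where $c_1$ is an absolute constant. Using $b$ bits and one pass, StreamQVI returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Its sample complexity is
$$\tilde O\Big(n_0\Big(1+\frac{S\min\{A,CH\}}b\Big)+\frac{SCH^4}{\varepsilon}\Big)\quad\text{under (I)},$$
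$$\tilde O\Big(n_0\Big(1+\frac{S\min\{A,C\}}b\Big)+\frac{SCH^3(H+t_{\rm mix})}{\varepsilon}\Big(1+\frac{SA}b\Big)\Big)\quad\text{under (T)}.$$

**Corollary 4.6 (Replay).** Under the same hypotheses, a $(b,p)$-learner attains these sample bounds with $b$ replaced by $pb$.

**Remark 4.7 (Uniform Accuracy).** The algorithm never uses $\rho$, and the proof uses coverage only through $\sum_sd^*(s)/\mu(s,\pi^*(s))\le SC$. Suppose every pair has $\mu(x)\ge\mu_{\min}$, as in the classical analysis of Q-learning. Then $C=1/(S\mu_{\min})$ works for all $\rho$ at once, and we obtain $\|v^*-v^\pi\|_\infty\le\varepsilon$.

## 5 A Matching Lower Bound

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $C\ge8$, $b\ge S$ and $\varepsilon\le cH/\ln(SA)$, and fix either data type. A $(b,p)$-learner that returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance satisfying Assumption 3.2 needs at least
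$$\frac{c\,n_0}{\ln(SA)}\Big(1+\frac M{pb}\Big)$$
samples, with $M$ as in (1). Under (T), the hard instances have $t_{\rm mix}=O(H\max\{1,C/A\})$.

Within the common hypotheses of the two theorems, the bounds agree up to logarithms when $\varepsilon\le1/H$ under (I). Under (T), they agree when $\varepsilon\le\min\{1,C/A\}/(H+t_{\rm mix})$.

### 5.1 The Hard Instances

There are $N=S-2$ *decision states* and two further states, *win* and *lose*. The distribution $\rho$ is uniform on the decision states. Fix an integer $2\le A'\le A$, set $\alpha=64\varepsilon/H$, and let $\omega\in\{0,1,\dots,A'\}^N$ be hidden.

- At a decision state $s$, action $a$ earns nothing. It leads to win with probability $\frac12+\alpha\mathbf 1\{a=\omega_s\}$, and to lose otherwise. If $\omega_s\ne0$, we call $\omega_s$ a *planted* action.
- Action $1$ earns $1$ at win and $0$ at lose. It stays in place with probability $\gamma$, and otherwise moves to a uniform decision state.
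- All other actions at win and lose earn nothing and stay in place.

A good policy must find most of the planted actions. The next result shows that this takes much communication if no single party has enough data to recognize them.

**Proposition 5.2.** Let $\alpha\le1/4$ and $1\le m\le c_2/(\alpha^2\ln(SA))$, where $c_2$ is a small absolute constant. Each of $k\le SA$ players privately receives $m$ independent outcomes from every decision pair $(s,a)$ with $a\le A'$. The players have private coins. They write at most $Z$ bits on a shared board, in an order determined by the board.

Suppose that for every $\omega$, with probability at least $23/32$, the board determines a policy that misses at most $N/16$ planted actions. Then $k\ge2$ and $Z\ge NA'/480$.

Theorem 5.1 follows by giving each player one window of the stream. Both proofs are in Appendix E.

### 5.2 The Role of Batches in AsyncQVI

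Suppose the pairs are scheduled cyclically, and each update receives a fixed number of samples that is at most $m=\tilde\Theta(H^2/\varepsilon^2)$. One player can then simulate whole sweeps containing at least $SAm/2$ samples. Proposition 5.2 with $A'=A$ shows that any update rule with $\tilde O(S)$ bits needs $\tilde\Omega(SA^2H^2/\varepsilon^2)$ samples.

AsyncQVI is linear in $A$ because its batches, of size $\tilde\Theta(H^4/\varepsilon^2)$, exceed this threshold. No choice of learning rate can substitute for them.

## 6 Conclusions and Future Work

At high accuracy, off-policy learning has a memory threshold $M$, given by (1). Above it, more memory saves at most logarithmic factors in samples. Below it, the sample complexity is inversely proportional to the memory, down to the size of a policy.

The tradeoff at large $\varepsilon$ remains open, since our terms of order $1/\varepsilon$ may dominate there. Our lower bound allows rewinding but does not cover arbitrary random access to the data. We have not optimized the logarithmic factors.

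---

# Supplementary Material

## A Missing Proofs from Section 3

**Proof of Lemma 3.3.** For (a), iterate the Bellman operator of $\pi$. It is monotone, and its iterates converge to $v^\pi$.

For (b), the definition of $d^*$ gives $\gamma d^{*\top}P_*\le d^{*\top}$. Since $\gamma\ge1/2$, this proves the second claim. For any $y\in[0,H]$,
$$(r+\gamma y)^2\le\gamma^2y^2+2\gamma H+1\le\gamma^2y^2+2H.\tag{5}$$
The function $f^*$ has mean zero at each pair $(s,\pi^*(s))$. Therefore
$$\mathbb E_*(f^*)^2=\mathbb E_*\big[(r+\gamma v^*(s'))^2-v^*(s)^2\big]\le2H.$$

For (c), the left side equals $(1-\gamma)\sum_{t\ge0}(t+1)\gamma^t\rho^\top P_*^ty$. Let $t_0=\lceil H\ell\rceil$ and use $t+1\le t_0+(t+1-t_0)_+$. The first part contributes $t_0d^{*\top}y\le 2H\ell\,d^{*\top}y$. The second contributes at most $2H^2\gamma^{t_0}\le2H^2e^{-\ell}$. ∎

**Proof of Lemma 3.4.** Under a stationary $\mu$, the states $s$ and $s'$ have the same law. Write
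$$f^2=\big[(r+\gamma y(s'))^2-y^+(s)^2\big]-2y^+(s)f.$$
By (5) and $y\le y^+$, the bracket has mean at most $2H$. The last term has mean at most
$$2H\sum_x\mu(x)(-\mathbb E_xf)_+=2H\Big(\sum_x\mu(x)(\mathbb E_xf)_+-\mathbb E_\mu f\Big).$$
Finally, $-\mathbb E_\mu f\le\mathbb E_\mu[y^+(s)-\gamma y(s)]\le1+\mathbb E_\mu[y^+(s)-y(s)]$. ∎

## B Missing Proof of Proposition 4.1

Let $\Lambda=c_3K^2\ell$ for a large absolute constant $c_3$, and let $\zeta=\sqrt{\ell/\Lambda}$. The constants in the $O(\zeta)$ terms below do not depend on $c_3$. Put $t_*=1$ under (I) and $t_*=2\ell t_{\rm mix}$ under (T). Cut the unread stream into *periods* of length $L=t_*\lceil\Lambda H/\tau\rceil$.

**Admitting pairs.** Fix an order on the pairs, and keep a cursor and $B$ registers. During each period, list the $B$ smallest distinct pairs beyond the cursor that occur in that period. At its end, move listed pairs into the free registers in order, and advance the cursor to the last pair moved. If a register remains free, admissions close permanently.

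**Watching a pair.** A register watching $x$ counts the number $m$ of visits to $x$. For each test, it also sums $f$, $f^2$ and $g:=\lambda f^2+h$ over those visits.

If $x$ occurs fewer than $L\tau/(2H)$ times in its first watched period, it is dropped. Otherwise it is reported at the first period end at which the elapsed watch time $U$ satisfies
$$U\ge\frac{\Lambda}{\lambda\tau}\qquad\text{or}\qquad\sum_{\text{visits}}f^2\le\frac{\tau^2U^2}{\Lambda}\ \text{ for every test.}\tag{6}$$
With hats denoting averages over the visits, the report is
$$\hat\Delta=\tau U/m+\hat g,\qquad\underline f=\hat f-\hat\Delta/(20K).$$
The register is then freed. The scan ends when admissions are closed and all registers are free.

**Concentration.** A scan always has polynomial length, so the following events are very likely.

- **(E1)** In every period, every pair $x$ occurs $L\big(\mu(x)\pm O(\zeta)\max\{\mu(x),\tau/H\}\big)$ times.
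- **(E2)** For every pair, every starting period, every $m$, and each $F\in\{f,f^2,g\}$, the first $m$ visits satisfy
$$|\hat F-\mathbb E_xF|\le\sqrt{2\ell\,\mathbb E_xF^2/m}+2\ell\|F\|_\infty/m.$$
- **(E3)** Under (I), every interval $X$ of pairs occurs at most $2L\mu(X)+2\ell$ times in each period.

Under (I), all three follow from Bernstein's inequality. Under (T), the successive transitions out of a fixed pair are independent by the strong Markov property, which gives (E2).

For (E1) under (T), split a period into $t_*$ arithmetic progressions with step $t_*$. After $t_*$ steps, the chain is within $2^{-2\ell}$ of $\mu$. Apart from its first term, each progression can therefore very likely be coupled with independent draws from $\mu$. Apply Bernstein's inequality to each progression and add the counts.

**Accuracy.** By (E1), a pair with $\mu(x)\ge\tau/H$ occurs at least $L\tau/(2H)$ times in every period. It is neither skipped nor dropped.

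Conversely, a reported pair has $\mu(x)\ge\tau/(3H)$. Hence
$$m=(1\pm O(\zeta))U\mu(x),\qquad H\ell/m\le2\zeta^2\tau/\mu(x).\tag{7}$$
Since $0\le g\le3H$, (E2) and (7) give $|\hat g-\mathbb E_xg|=O(\zeta)\Delta(x)$. Thus $|\hat\Delta-\Delta(x)|=O(\zeta)\Delta(x)$. Applying (E2) to $f^2$ gives
$$\tfrac12m\,\mathbb E_xf^2-3H^2\ell\ \le\ \sum_{\text{visits}}f^2\ \le\ \tfrac32m\,\mathbb E_xf^2+3H^2\ell.\tag{8}$$

If the first condition in (6) holds, then
$$\ell\,\mathbb E_xf^2/m=O(\zeta^2)\cdot\lambda\mathbb E_xf^2\cdot\tau/\mu(x).$$
If the second holds, then (7) and (8) give
$$\ell\,\mathbb E_xf^2/m=O(\zeta^2)(\tau/\mu(x))^2.$$
In both cases, (E2) yields $|\hat f-\mathbb E_xf|=O(\zeta)\Delta(x)$.

For large $c_3$, the errors of $\hat f$ and $\hat\Delta$ are at most $\Delta(x)/(40K)$, which implies (a). Fixed-point arithmetic with $O(\ell)$ bits adds errors below $\zeta\tau$, and these are absorbed in the same bounds.

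**Length.** By (7), (8) and $U\ge\Lambda H/\tau$, the second condition in (6) holds once $U\ge8\Lambda\mu(x)\sum_f\mathbb E_xf^2/\tau^2$. Every admitted pair is therefore watched for time
$$U(x)\le L+\Lambda\min\Big\{\frac1{\lambda\tau},\ \frac{8\mu(x)\sum_f\mathbb E_xf^2}{\tau^2}\Big\}.\tag{9}$$

Call a period *full* if all registers are busy during it. Let $Y$ be the number of full periods and $N_{\rm adm}$ the number of admitted pairs. Every period after the first is full until admissions close. So the scan has length at most $(Y+2)L+\Lambda/(\lambda\tau)$. Summing (9) over the admitted pairs gives
$$BYL\le N_{\rm adm}L+\Lambda\min\Big\{\frac{SA}{\lambda\tau},\ \frac{8\sum_f\mathbb E_\mu f^2}{\tau^2}\Big\}.\tag{10}$$
Since $N_{\rm adm}\le SA$, this proves (b) under (T). Under (I) we have $L=\tilde O(H/\tau)$ and $H/\tau\le1/(\lambda\tau)$, so it also proves the first alternative in that minimum.

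For the second alternative under (I), the cursor crosses disjoint intervals in different periods. Hence (E3) gives $N_{\rm adm}\le2L+2\ell(Y+1)$. Substitute this in (10), and use $B\ge4\ell$ and $f^2\le H^2$. The result is $BYL=\tilde O(H^2/\tau^2)$.

For (c), give every listed pair its own register at the start, and apply (9). ∎

## C Missing Proofs from Section 4.1

**Proof of Proposition 4.2.** Let the block have level $k$. Define
$$w_j(x)=\frac1A\exp\Big(\sum_{i<j}\sigma_{I_i}(x)\Big),\qquad V_j=\{x:\sigma_{I_j}(x)>0\}.$$
Let $q_j(x)$ be the activation probability used before child $I_j$, with $q_j(x)=0$ for unreported pairs.

*Step 1: the probabilities track the weights.* Fix a reported pair and a finished child $I$. Put $y=e_I(x)/\Delta_I(x)$ and $\kappa=1/(10K)$.

If $0\le y\le3$, the estimated ratio is within $4\kappa/(1-\kappa)\le5\kappa$ of $y$. If $y<0$, both the true and the estimated score are $0$. If $y>3$, both are $1$. The sum of the scores is therefore estimated to within $1/2$, and
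$$\min\{1,w_j(x)\}\le q_j(x)\le4w_j(x)\tag{11}$$
for every reported pair. These constants leave room to round $q_j$ to $O(\ell)$ bits.

*Step 2: pairs in $V_j$ were reported but not activated in this execution of line 5.* If $x\in V_j$, then
$$\tau_k/\mu(x)\le\Delta_{I_j}(x)<e_{I_j}(x)\le H.$$
So $\mu(x)>\tau_k/H$, and $x$ was reported.

Suppose it was activated. Since $\tau\le\tau_k$, it is then reported in line 8 at every $t\in I_j$. Its rounded proposal falls short of $\mathbb E_x[r+\gamma v_t(s')]$ by at most
$$\frac{\tau_k/\mu(x)+\lambda_k\mathbb E_x(f^\circ)^2}{10K}+\frac{\tau/\mu(x)+\lambda'\mathbb E_xg_t^2}{10K}+\frac\tau2\ \le\ \Delta_{I_j}(x).$$
The inequality uses $z\le v_t\le v_{I_j}$. Averaging over $t\in I_j$ gives $e_{I_j}(x)\le\Delta_{I_j}(x)$, a contradiction.

Thus every $x\in V_j$ has $q_j(x)<1$, and (11) gives $w_j(x)\le q_j(x)<1$. A weight grows only while it is below $1$, and by a factor of at most $e$ each time. Hence $w_{K+1}(x)\le e$, which is the first claim.

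*Step 3: the total weight grows slowly.* Condition on the past and on the data of the scan before $I_j$. The probabilities $q_j$ are now fixed, and the activation coins are independent.

The set $V_j$ is determined by the three vectors that describe $I_j$. The rounding grids of successive epochs are nested, so the entries of these vectors are multiples of $\tau/2$ in $[0,TH]$. Hence $V_j$ belongs to a fixed family of at most $e^{3S\ell}$ sets.

A fixed set $V$ with $\sum_{x\in V}q_j(x)\ge4S\ell$ receives no activation with probability at most $e^{-4S\ell}$. By a union bound and Step 2, it is very likely that
$$\sum_{x\in V_j}w_j(x)\le\sum_{x\in V_j}q_j(x)<4S\ell.$$
The total weight starts at $S$ and grows by at most $(e-1)4S\ell\le7S\ell$ per child. So (11) gives $\sum_xq_j(x)\le28KS\ell$ for every $j\le K$. A Chernoff bound completes the proof. ∎

**Proof of Proposition 4.3.** By (4), each of $f^\circ$, $f_t$ and $f_I$ has the form $r+\gamma y(s')-y^+(s)$, with $y$ and $y^+$ between $z$ and $v^*$. Its square is therefore at most $3[(f^*)^2+D(s')^2+D(s)^2]$. It follows that $\Delta_I\le\bar\Delta_k$ for every child $I$ of a level-$k$ block. Likewise, the tolerance in line 7 is at most $\bar\Delta_J$.

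We use downward induction on $k$. At level $J$, line 7 gives a reported pair a residual of at most $\bar\Delta_J(x)/(10K)+\tau/2\le\bar\Delta_J(x)$. An unreported pair has $\bar\Delta_J(x)>H$, so the bound holds for it too.

For $k<J$, the residual of a block is the average of the residuals of its children. A child with score below $1$ has residual at most $2\bar\Delta_k(x)$. By Proposition 4.2, at most $\ell$ children have score $1$. By induction, each of those has residual at most $4\bar\Delta_{k+1}(x)\le4\sqrt K\,\bar\Delta_k(x)$. Since $K=4\ell^2$,
$$e_I(x)\le\Big(2+\frac{4\ell}{\sqrt K}\Big)\bar\Delta_k(x)=4\bar\Delta_k(x).\qquad∎$$

**Proof of Theorem 4.4.** Let $y(s)=\min\{H,4\bar\Delta_0(s,\pi^*(s))\}$. Since $D^2\le HD$, Assumption 3.2 and Lemma 3.3(b) give
$$d^{*\top}y\le4\big(\tau SC+6\lambda(2H+3Hu)+2\lambda'Hu\big)\le84u/T.$$
If $I$ is the root block, then for every pair
$$\mathbb E_x[r+\gamma z'(s')]-z'(s)=e_I(x)+\frac{v_T(s)-v_0(s)}T.\tag{12}$$

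At $x=(s,\pi^*(s))$, the left side of (12) is the $s$-th entry of $(I-\gamma P_*)(v^*-z')$. The right side is at most $y'(s)$, where $y'=y+D/T$. Hence
$$v^*-z'\le(I-\gamma P_*)^{-1}y',\qquad0\le y'\le2H,\qquad d^{*\top}y'\le85u/T.$$
Lemma 3.3(c), together with $T\ge700H\ell$ and $u>\varepsilon$, gives
$$d^{*\top}(v^*-z')\le170H\ell u/T+2H^2e^{-\ell}\le u/2.$$
Also $\rho^\top(v^*-z')\le Hd^{*\top}y'\le u/2$. ∎

## D Missing Proofs from Section 4.2

**Proof of Theorem 4.5.** There are polynomially many scans and activation steps, and each scan uses fresh data. So all the very likely events hold together with probability at least $1-\delta$.

*Correctness.* The hypothesis of Theorem 4.4 holds for $z=0$ and $u=H$, and then in every epoch by induction. The last epoch has $u\le2\varepsilon$, and its output satisfies $v^\pi\ge v_T\ge z'$. Hence $\pi$ is $\varepsilon$-optimal.

*Memory.* Each of the $J\le\ell$ levels holds $O(K)$ vectors and $O(KS\ell)$ records. Together these take $O(S\ell^5)$ bits, including the restricted scans. The remaining memory allows $B=\Theta(b/\ell^3)\ge4\ell$.

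*Samples.* There are at most $\ell$ epochs, so it suffices to bound one. Since $u>\varepsilon$ and $\varepsilon\le1$, (3) gives
$$\frac1{\lambda\tau}=\tilde O(n_0),\qquad\frac H{\tau^2}=\tilde O(n_0SC),\qquad\frac1\tau=\tilde O\Big(\frac{SCH}{u}\Big).\tag{13}$$
The $T$ restricted scans cost $\tilde O(SCH^3(H+t_{\rm mix})/\varepsilon)$ in total.

Level $k$ has at most $K^{k+1}$ other scans. Since $\lambda_k\tau_k=K^k\lambda\tau$ and $\tau_k^2=K^k\tau^2$, the factor $K^k$ cancels when their costs are added. Under (I), each level therefore costs
$$\tilde O\Big(\frac1{\lambda\tau}+\frac1b\min\Big\{\frac{SA}{\lambda\tau},\frac{H^2}{\tau^2}\Big\}\Big).$$
By (13), this proves the first bound.

Under (T), the mixing terms of level $k$ sum to $\tilde O(K^{k/2}t_{\rm mix}H\tau^{-1}(1+SA/b))$. As $K^k\le T$, this lies within the stated term of order $1/\varepsilon$. If $C\ge A$, the first alternative in the minimum finishes the proof.

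Suppose now that $C<A$. By Proposition 4.3, every block satisfies
$$\sum_x\mu(x)(e_I(x))_+\le4\sqrt T\,(SA\tau+18\lambda H^2)+4\lambda'H^2=O(\xi),$$
where $\xi:=1+u\sqrt H+\sqrt T\,SA\tau$. We apply Lemma 3.4 to the three kinds of tests.

- For $f_I$, the vector $y^+-y$ is the increase of the iterate across $I$, divided by $|I|$. Over all level-$k$ blocks, these vectors sum to at most $HK^k/T\le K^k$. Hence $\sum_I\mathbb E_\mu f_I^2=O(K^kH\xi)$.
- For $f_t$, take $y=y^+=v_t$ and use $\mathbb E_xf_t=e_{\{t\}}(x)+v_{t+1}(s)-v_t(s)$. Hence $\sum_t\mathbb E_\mu f_t^2=O(TH\xi)$.
- For $f^\circ$, take $y=y^+=z$ and use (12) from the preceding epoch, whose value of $\xi$ is at most twice the present one. Hence $\mathbb E_\mu(f^\circ)^2=O(H\xi)$. In the first epoch $f^\circ=r$, and this bound is immediate.

Each block is tested in at most $K$ scans. The second alternative in the minimum therefore sums, over each level, to
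$$\tilde O\Big(\frac{H\xi}{b\tau^2}\Big)=\tilde O\Big(\frac{n_0SC}b+\frac{S^2C^2H^{7/2}}{b\varepsilon}+\frac{S^2ACH^{5/2}}{b\varepsilon}\Big).$$
Since $C<A$, the last two terms are $\tilde O((SCH^4/\varepsilon)\cdot SA/b)$. This proves the second bound. ∎

**Proof of Corollary 4.6.** Only the unrestricted scans change. For $j=0,1,\dots$, take a fresh stretch of $2^j+\lceil\Lambda/(\lambda\tau L)\rceil$ periods and read it up to $p$ times. In each reading, resume from the current cursor, admit pairs only at the ends of the first $2^j$ periods, and let all watches finish. Stop after the reading in which admissions close.

The tests are fixed throughout the scan, and (E1)–(E3) hold for all periods at once. So Proposition 4.1(a) is unaffected. The bounds on $Y$ are also unaffected if full periods are counted once per reading.

A reading that does not close admissions contains at least $2^j$ full periods. Hence the scan ends by the first $j$ for which $p2^j$ exceeds the bound on $Y$. Summing the lengths of the stretches gives Proposition 4.1(b) with $pB$ in place of $B$. ∎

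## E Missing Proofs from Section 5

**Proof of Proposition 5.2.** Let $\Pi$ be the final content of the board, and let $\mathbb P_\omega$ be its law. If $\omega_s=0$ and $x=(s,a)$, let $\omega+x$ be obtained by planting $a$ at $s$. Put
$$\mathcal K(\omega,x)=\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega+x}).$$
Draw the coordinates of $\omega$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,A'\}$.

*Step 1: the board must react to a planted action.* The expected number of planted actions found is at least $\frac{23}{32}\cdot\frac N2-\frac N{16}=\frac{19}{64}N$.

Average over $s$, over $a\le A'$, and over the other coordinates of $\omega$. The event $\pi(s)=a$ has average probability at least $19/32$ when $\omega_s=a$. It has average probability at most $1/A'\le1/2$ when $\omega_s=0$. By the inequalities of Pinsker and Jensen, the average of $\mathcal K$ is at least $2(3/32)^2>1/60$. Therefore
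$$\mathbb E_\omega\sum_{s:\,\omega_s=0}\ \sum_{a\le A'}\mathcal K(\omega,(s,a))\ge\frac{NA'}{120}.\tag{14}$$
Data processing also gives $\mathcal K\le4km\alpha^2$. For small $c_2$, this forces $k\ge2$.

*Step 2: the divergence splits over the players.* Fix $\omega$ and $x$ with $\omega_s=0$. All expectations below are under $\omega$. Let $X_{i,x}$ be player $i$'s outcomes from $x$. Let $R_i$ be their likelihood ratio under $\omega+x$ relative to $\omega$.

The probability of any board content is a product of $k$ factors, and the $i$-th factor depends only on the law of player $i$'s input. Changing that law alone multiplies the probability by $\mathbb E[R_i\mid\Pi]$. Changing all the laws multiplies it by the product of these ratios. With $\psi(y)=y-1-\ln y$, we obtain
$$\mathcal K(\omega,x)=\sum_{i=1}^k\mathbb E\,\psi\big(\mathbb E[R_i\mid\Pi]\big).$$

*Step 3: each term is bounded by mutual information.* Write $R=R_i$, $G=\{1/2\le R\le2\}$ and $F=(R-1)\mathbf 1_G$. Put $\vartheta=\mathbb P(G\mid\Pi)$ and $y=\mathbb E[R-1\mid\Pi,G]$, so that $|y|\le1$.

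The function $\psi$ is convex, and $\psi(1+y)\le y^2$ for $y\ge-1/2$. Hence
$$\psi(\mathbb E[R\mid\Pi])\le\vartheta y^2+\mathbb E[\psi(R)\mathbf 1_{G^c}\mid\Pi],\qquad\vartheta y^2\le\mathbb E[F\mid\Pi]^2+(1-\vartheta).$$
Since $F$ takes values in an interval of length $3/2$, Pinsker's inequality gives
$$\operatorname{Var}(\mathbb E[F\mid\Pi])\le\tfrac98I(X_{i,x};\Pi).$$

For small $c_2$, both $\mathbb ER^2=(1+4\alpha^2)^m$ and $\mathbb ER^{-2}=\big((1+4\alpha^2)/(1-4\alpha^2)^2\big)^m$ are at most $2$. Also $\psi(R)\le R+1/R$ and $\mathbb EF=-\mathbb E[(R-1)\mathbf 1_{G^c}]$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\,\psi(\mathbb E[R\mid\Pi])\le2I(X_{i,x};\Pi)+O\big(\sqrt{\mathbb P(G^c)}\big).$$

The variable $\ln R$ is a sum of $m$ independent terms. Each has absolute value at most $4\alpha$ and mean in $[-4\alpha^2,0]$. Hoeffding's inequality gives $\mathbb P(G^c)\le2e^{-\Omega(1/(m\alpha^2))}$. For small $c_2$, the error term above is therefore at most $1/(240SA)$.

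*Step 4: summation.* Given $\omega$, all the $X_{i,x}$ are independent. Their mutual informations with $\Pi$ therefore sum to at most the entropy of $\Pi$, which is at most $Z$. Since $k\le SA$, the left side of (14) is at most $2Z+NA'/240$. Hence $Z\ge NA'/480$. ∎

**Proof of Theorem 5.1.** We use the instances of Section 5.1. For small $c$, we have $\alpha\le1/4$.

*Values.* All optimal values are positive, so action $1$ is optimal at win and lose. The values of these two states differ by $1/(1-\gamma^2)\ge H/2$. Missing a planted action at $s$ therefore costs at least $\gamma\alpha H/2\ge16\varepsilon$ at $s$. So an $\varepsilon$-optimal policy misses at most $N/16$ planted actions.

Let $\pi^*$ play the planted action where there is one, and action $1$ elsewhere. The flow equation for $d^*$ gives the decision states total mass at most $(1-\gamma)+\gamma(1-\gamma)\le2/H$. This mass is spread uniformly, so $d^*(s)\le2/(HN)$ at each decision state.

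*Data of type (I).* Take $A'=\min\{A,\lfloor CH/4\rfloor\}$. Give mass $2/(HNC)$ to each decision pair with $a\le A'$. This uses total mass at most $1/2$. Split the rest equally between action $1$ at win and action $1$ at lose. Assumption 3.2 then holds.

*Data of type (T).* Take $A'=\min\{A,\lfloor C/4\rfloor\}$ and $\beta=4A'/C\le1$. At decision states, the behavior policy is uniform on the first $A'$ actions. At win and lose, it plays action $1$ with probability $\beta$ and action $2$ otherwise. The trajectory starts at lose.

The chain leaves win or lose with probability $\beta/H$ per step. So the decision states have stationary mass $\beta/(H+\beta)\in[\beta/(2H),1/3]$. Each decision pair with $a\le A'$ thus has mass at least $2/(HNC)$. Win and lose each have mass at least $1/6$, so action $1$ at either state has mass at least $\beta/6\ge1/C$. Assumption 3.2 again holds.

Two copies of the chain that both lie in win or lose can be made to jump together to the same decision state. This coupling gives $t_{\rm mix}=O(H/\beta)=O(H\max\{1,C/A\})$.

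In both cases $NA'=\Theta(M)$. Moreover, given the past, any fixed decision pair comes next with probability at most $4/(HNC)$.

*Simulation.* Set
$$m=\Big\lfloor\frac{c_2}{\alpha^2\ln(SA)}\Big\rfloor,\qquad W=\Big\lfloor\frac{mHNC}{24}\Big\rfloor.$$
For small $c$, we have $m\ge2\log_2(SA)+5$ and $W=\Theta(n_0/\ln(SA))$. Cut a stream of length $n$ into $k=\lceil n/W\rceil$ windows of length at most $W$. If $k>SA$, then $n\ge SAW$ and the theorem follows. So assume $k\le SA$.

Player $i$ generates window $i$ from its private outcomes and coins. Under (T), it also uses the last state of the preceding window, which the preceding player writes on the board.

The count of a decision pair in a window is dominated by a binomial variable with mean at most $m/6$. So the probability that any player runs out of outcomes is at most $kSA\,2^{-m}\le1/32$. Except on this event, the generated stream can be coupled to equal the true one.

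The players now run the learner. They write its memory on the board whenever it moves to another window, and once more when it halts. There are at most $pk$ forward moves between windows, since each one reads the first transition of a window. There are no more backward moves than forward moves. Including the announced states, the board holds at most $4pkb$ bits.

The protocol succeeds with probability at least $3/4-1/32=23/32$. Proposition 5.2 gives $k\ge\max\{2,NA'/(1920\,pb)\}$. Therefore
$$n>(k-1)W\ge\frac{kW}2=\Omega\Big(\frac{n_0}{\ln(SA)}\Big(1+\frac M{pb}\Big)\Big).\qquad∎$$
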